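# Optimal $K$-Norm Noise for Arbitrary Score Vectors: Log-Concave Likelihood and the Exponent $1/5$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal $K$-norm mechanism shapes its noise to the convex hull of a statistic's sensitivity space. Joseph and Yu constructed this mechanism for sum, count, and vote, and showed that each of the three hulls can be exponentially smaller than every enclosing $\ell_p$ ball. Each hull is generated by one particular vector of scores. We ask what the noise looks like for other score vectors, and how close it can come to $\ell_p$ noise.

For every score vector in $\mathbb R^d$, we show that fitting a log-concave density to the scores by maximum likelihood determines the volume of the hull within a factor $\exp(O(d^{1/5}))$. For sum, the same density gives the mechanism's mean squared error within a factor $1+O(d^{-2/5})$. The exponent $1/5$ is sharp. For $1<p<\infty$, the best sum and vote hulls fill an $\exp(-\Theta(d^{1/5}))$ fraction of their $\ell_p$ balls, and we find the leading constants. In particular, the largest permutohedron in a Euclidean ball fills a fraction $\exp(-(6.76\ldots+o(1))d^{1/5})$ of it. The constant is an explicit multiple of the first pole of the Painlevé I tritronquée solution.

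## 1 Introduction

The $K$-norm mechanism of Hardt and Talwar [12] achieves pure differential privacy by adding a randomly scaled uniform sample from a norm ball. Awan and Slavković [3] showed that the convex hull of the sensitivity space is the best ball in containment, volume, and entropy. Joseph and Yu [14] gave fast samplers for three such balls. They also proved exponential lower bounds for rejection sampling them from $\ell_p$ balls, and measured the gain in accuracy by simulation.

Their Sum and Count balls are generated by $(1,\dots,1,0,\dots,0)$, and their Vote ball by the Borda vector $(0,1,\dots,d-1)$. Other contribution bounds and other voting rules give other vectors. How much does tailoring the norm gain for an arbitrary vector, and is the gain in volume always exponential?

### 1.1 Contributions

In each problem, the statistic is the sum of the records, and $w\in\mathbb R^d$ is a public *score vector*, sorted in decreasing order.

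**Problem 1.1 (Sum).** The $j$th largest absolute entry of each record is at most $w_j$. Here $w\ge0$ and $w\neq0$.

**Problem 1.2 (Count).** Records are as in Sum and are also nonnegative.

**Problem 1.3 (Vote).** Each record is a permutation of $w$, where $w$ is nonconstant and has nonzero sum. Negative scores are allowed.

Our first result treats the entries of $w$ as a sample and fits a log-concave density to them.

**Theorem 1.4 (Informal).** *For every $w$, log-concave maximum likelihood gives the volumes of the Sum, Count, and Vote balls within a factor $\exp(O(d^{1/5}))$. For Sum, let $f$ be the best even log-concave fit to $w$. Any $o(d^{4/5})$ coordinates of a uniform point of the ball are asymptotically independent with density $f$, and the optimal $K$-norm mechanism has mean squared error $(1+O(d^{-2/5}))\,d^3\operatorname{Var}(f)/\varepsilon^2$.*

Our second result finds the smallest possible gap between these balls and an $\ell_p$ ball.

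**Theorem 1.5 (Informal).** *Fix $1<p<\infty$. For the best score vector, the expected number of trials in rejection sampling from the enclosing $\ell_p$ ball is*

| Sum | Count | Vote |
|---|---|---|
| $e^{(c_p+o(1))d^{1/5}}$ | $2^{(1-1/p)d}\,e^{(2^{4/5}c_p+o(1))d^{1/5}}$ | $e^{(2^{4/5}c_p+o(1))d^{1/5}}$ |

*where $c_p>0$ is explicit and $c_2=3.88\ldots$.*

The exponential gap is therefore unavoidable for Count, but not for Sum or Vote. The logarithm of each entry is also the least entropy that the optimal mechanism saves over the $\ell_p$ mechanism. The endpoints are excluded because the $\ell_1$ and $\ell_\infty$ balls are themselves Sum balls.

We use rejection sampling to measure closeness of distributions and do not propose it as a fast algorithm. We also do not quantify the $o(1)$ terms.

### 1.2 Related Work

Apart from [14], the closest work is by Perlman [19]. He showed that the Borda permutohedron fills a vanishing fraction of its circumscribed ball, and considered other generating vectors, including normal quantiles. Theorem 5.2 solves the corresponding optimization over all vectors, to leading order in the exponent. Joseph, Ribero, and Yu [13] extended [14] in a different direction, to partially ordered data.

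Postnikov [20] gave exact formulas for the volume of a general permutohedron, as sums with exponentially many terms. The general estimates of Schütt [21] and of Barvinok and Rudelson [5] lose factors exponential in $d$ for these bodies. Approximating a uniform distribution by a maximum entropy product distribution is an established idea, used for polytopes in [4] and for Orlicz balls in [16]. We know of no earlier link between permutohedra and the log-concave likelihood of their vertices.

Several tools come from elsewhere. The piecewise linear encoding in Lemma 3.1 resembles bracketing arguments for log-concave estimation [8], where the same exponent appears. Corollary 3.4 uses the analytic center, as in [5]. Lemma 3.6 uses the pyramid decomposition behind the Vote sampler of [14], which Conway and Sloane [7] used to compute second moments. A quadratic recursion of Painlevé I type also governs the moments studied by Chassaing and Janson [6]. We use Lemma 3.6 only to evaluate our constants, and prove it for completeness.

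## 2 Preliminaries

Logarithms are natural. The letters $C,c$ denote positive absolute constants that may change from line to line. We write $B_p^d$ for the unit $\ell_p$ ball, whose volume is $2^d\Gamma(1+1/p)^d/\Gamma(1+d/p)$.

### 2.1 $K$-Norm Mechanism

Neighboring databases differ by adding or removing one record, so the sensitivity space of a sum consists of the records and their negatives.

**Lemma 2.1 ([12, 3]).** *Let $B$ be a norm ball containing the sensitivity space. Adding $rZ$ is $\varepsilon$-differentially private, where $Z$ is uniform on $B$ and $r\sim\mathsf{Gamma}(d+1,1/\varepsilon)$ is independent. The mean squared error is $(d+1)(d+2)\,\mathbb E\|Z\|_2^2/\varepsilon^2$. The entropy of the noise is $\log|B|$ plus a function of $d$ and $\varepsilon$.*

As in [3, 14], we call the mechanism *optimal* when $B$ is the convex hull of the sensitivity space.

### 2.2 Log-Concave Densities

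Write $h(f)=-\int f\log f$.

**Lemma 2.2 ([9, Theorems 2.1 and 2.2]; see [10] for ties).** *For nonconstant $w\in\mathbb R^d$, a unique log-concave density $f_w$ maximizes $\prod_if(w_i)$. It is supported on $[\min w,\max w]$, and its logarithm is linear between consecutive scores. Moreover,*
$$\int\phi f_w\le\frac1d\sum_i\phi(w_i)\ \text{ for convex }\phi,\qquad \prod_if_w(w_i)=e^{-dh(f_w)}.$$

The last two properties are the first-order conditions for the perturbations $-\phi$ and $\pm\log f_w$.

**Definition 2.3.** For a density $f$ with distribution function $F$, the *quantile vector* $z(f,d)$ has entries $z_i=d\int_{(i-1)/d}^{i/d}F^{-1}(u)\,du$.

### 2.3 Geometry

The *permutohedron* $P(w)$ is the convex hull of the permutations of $w$. Let $S_k(x)$ be the sum of the $k$ largest entries of $x$, and let $N_x(t)=\sum_i(x_i-t)_+$. Write $x\preceq w$ if $S_k(x)\le S_k(w)$ for all $k$.

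**Lemma 2.4 ([18]).** *We have $x\preceq w$ if and only if $N_x\le N_w$. Also $P(w)=\{x\preceq w:\sum x_i=\sum w_i\}$, and $P(v)+P(w)=P(v+w)$ for decreasing $v,w$. For $w\ge0$, the convex hull of the Count records is $B_+(w)=\{x\ge0:x\preceq w\}$, and the convex hull of the signed permutations of $w$ is $\{x:|x|\preceq w\}$.*

The three optimal balls are thus
$$B_{\sf sum}(w)=\{x:|x|\preceq w\},\quad B_{\sf count}(w)=CH(B_+(w)\cup-B_+(w)),\quad B_{\sf vote}(w)=CH(P(w)\cup-P(w)).$$

For a set $A$ in a hyperplane $\sum x_i=\sigma$, we write $|A|$ for its volume after deleting one coordinate, with $|A|=1$ if $d=1$. These volumes integrate over $\sigma$ to ordinary volume. A cone over $A$ whose apex has coordinate sum $\sigma'$ has volume $|A|\,|\sigma-\sigma'|/d$.

### 2.4 The Tritronquée Solution

**Lemma 2.5 ([15, 1]).** *The equation $y''+6y^2=x$ has a unique solution with $y=\sqrt{x/6}\,(1+o(x^{-5/8}))$ as $x\to+\infty$. It is meromorphic with double poles. Its largest real pole is $-\tau$, where $\tau=2.3841\ldots$.*

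## 3 Sum

Proofs for this section appear in Section 6.

### 3.1 Sum Ball Volume and Noise

We start with a lower bound for permutohedra whose reciprocal gaps are concave.

**Lemma 3.1.** *Let $d\ge2$, and let $0=a_0,a_1,\dots,a_d=0$ be a concave sequence with positive interior terms. If $z_j-z_{j+1}=1/a_j$ for $1\le j<d$, then*
$$|P(z)|\ge d^d\,e^{-Cd^{1/5}}\prod_{j=1}^{d-1}a_j^{-1}.$$

The proof draws independent exponential gaps and describes an upper bound on the resulting partial sums using $O(d^{1/5})$ bits. The Brunn–Minkowski inequality then lets us replace this random bound by its mean.

Quantile vectors of log-concave densities have essentially the required form.

**Lemma 3.2.** *Let $f$ be a log-concave density, $d\ge1$, and $z=z(f,d)$. Then*
$$|P(z)|\ge\|f\|_\infty\,e^{dh(f)-Cd^{1/5}}\qquad\text{and}\qquad\prod_if(z_i)\ge e^{-dh(f)}.$$
*If $f$ is supported in $[t,\infty)$, then $|\{x\in[t,\infty)^d:x\preceq z\}|\ge e^{dh(f)-Cd^{1/5}}$.*

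Applying this to the fitted density describes the Sum ball.

**Theorem 3.3.** *Let $w\ge0$ be nonzero, and let $f=f_{(w,-w)}$, which is even by uniqueness. Then*
$$e^{-Cd^{1/5}}\le|B_{\sf sum}(w)|\prod_{i=1}^df(w_i)\le1.$$
*Any $m$ coordinates of a uniform point of $B_{\sf sum}(w)$ have KL divergence at most $Cmd^{-4/5}$ from $f^{\otimes m}$. The optimal $K$-norm mechanism has mean squared error $(1+O(d^{-2/5}))\,d^3\operatorname{Var}(f)/\varepsilon^2$, uniformly in $w$.*

For the Sum problem of [14], $w$ consists of $k$ ones and $d-k$ zeros, and $f\propto e^{-\lambda|x|}$ on $[-1,1]$. If $k\ge d/2$ then $\lambda=0$. Otherwise $\lambda$ solves $\int|x|f=k/d$.

Lemma 3.1 also shows that one score vector accounts for the volume of any fully symmetric ball, up to the same factor.

**Corollary 3.4.** *Every convex body $K\subset\mathbb R^d$ invariant under signed permutations contains some $B_{\sf sum}(w)$ of volume at least $e^{-Cd^{1/5}}|K|$.*

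### 3.2 Rejection Sampling the Sum Ball

The smallest $\ell_p$ ball containing any of our three balls has radius $\|w\|_p$. The best acceptance probability for Sum is therefore
$$\rho_p(d)=\max_{w\ge0,\ \|w\|_p=1}\frac{|B_{\sf sum}(w)|}{|B_p^d|}.$$

To compute it, we cut the range of scores into short intervals. On each interval, the problem is governed by the Borda permutohedron. Let $\Pi_n$ be $P(0,\dots,n-1)$ translated to have center $0$. Its squared circumradius is $R_n^2=(n^3-n)/12$. For $Z$ uniform on $\Pi_n$, define the *deficit* $\xi_n=R_n^2-\|Z\|_2^2$.

**Lemma 3.5.** *We have $\mathbb E\xi_n\le Cn^{5/2}$, and $n^{-5/2}\xi_n$ converges in law to a variable $\xi$. Put $\Lambda(L)=\mathbb E\exp(-L^{5/2}\xi)$. Let $0<\mu\le n^{-1/4}$, $L=(\mu^2n/4)^{1/5}$, and $\delta_n=Ce^{-cn^{1/4}}$. Then:*

*(a) $\mathbb E\exp(-\mu\xi_n/(2n^2))\ge\Lambda(L)/e-\delta_n$.*

*(b) For $U$ uniform on $[0,1]^n$ and every Lipschitz $b:[0,1]\to\mathbb R$,*
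$$\mathbb E\left[e^{-\mu\int_0^1(b-N_U)};\ N_U\le b\text{ on }[0,1]\right]\le Cn^2(\Lambda(L)+\delta_n).$$

Part (b) holds for all $b$, which is what lets us handle all score vectors at once. Next, the pyramid decomposition of $\Pi_n$ gives the decay rate of $\Lambda$.

**Lemma 3.6.** *As $L\to\infty$, $\log\Lambda(L)=-(3^{-1/5}\tau+o(1))L$.*

Adding up the intervals yields the following.

**Lemma 3.7.** *Let $g=e^{-V}$ be a density on $[0,\infty)$. Suppose $V$ is continuous and increasing, with a continuous positive second derivative on $(0,\infty)$. Then*
$$\alpha(d):=\sup_{w\ge0}|B_+(w)|\prod_{i=1}^dg(w_i)=\exp\left(-\Big(\frac{\tau}{12^{1/5}}\int_0^\infty g^{1/5}(V'')^{2/5}+o(1)\Big)d^{1/5}\right).$$

**Theorem 3.8.** *For fixed $1<p<\infty$, $\rho_p(d)=\exp(-(c_p+o(1))d^{1/5})$, where*
$$c_p=\frac{\tau\,(p(p-1))^{2/5}\,5^{q}\,\Gamma(q)}{p\,(12\,\Gamma(1+1/p))^{1/5}},\qquad q=\frac{2p+1}{5p}.$$
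*In particular, $c_2=\tau\sqrt5\,(\pi^2/48)^{1/5}$.*

Thus the exponent in Corollary 3.4 is sharp. So is the exponent in the volume bound of Theorem 3.3, even if $f^{\otimes d}$ is replaced by another product proposal.

**Corollary 3.9.** *There are score vectors $w\in\mathbb R^d$ for which every rejection sampler for $B_{\sf sum}(w)$ with a product proposal density accepts with probability at most $\exp(-(c_2+o(1))d^{1/5})$.*

## 4 Count

The orthant decomposition of [14] applies to every score vector; see [2] for general anti-blocking bodies. It reduces Count to Sum. Let $w[j]$ denote the $j$ largest entries of $w$, and give zero-dimensional balls volume $1$. The proof of the next result is in Section 7.

**Theorem 4.1.** *We have $|B_{\sf count}(w)|=\sum_{j=0}^d|B_+(w[j])|\,|B_+(w[d-j])|$, so Theorem 3.3 determines this volume within a factor $e^{Cd^{1/5}}$. For fixed $1<p<\infty$,*
$$\max_{w\ge0,\ \|w\|_p=1}\frac{|B_{\sf count}(w)|}{|B_p^d|}=2^{-(1-1/p)d}\exp\left(-(2^{4/5}c_p+o(1))d^{1/5}\right).$$

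## 5 Vote

Proofs for this section appear in Section 8.

### 5.1 Vote Ball Volume

For decreasing $w$, put $\bar w_i=(w_i-w_{d+1-i})/2$. The central slice of the Vote ball is $P(\bar w)$, so it suffices to estimate volumes of permutohedra.

**Theorem 5.1.** *For every nonconstant $w\in\mathbb R^d$,*
$$e^{-Cd^{1/5}}\le\frac{|P(w)|\prod_if_w(w_i)}{\|f_w\|_\infty}\le1.$$
*With $\sigma=|\sum_iw_i|$, we also have $2\sigma|P(\bar w)|/d\le|B_{\sf vote}(w)|\le2\sigma|P(\bar w)|$.*

### 5.2 Rejection Sampling the Vote Ball

The positive and negative parts of a point of $P(\bar w)$ behave like two Sum problems of dimension $d/2$. This multiplies the constant by $2\cdot2^{-1/5}$.

**Theorem 5.2.** *Fix $1<p<\infty$. Over score vectors with $\|w\|_p^p=d$, the suprema of $|B_{\sf vote}(w)|$ and of $|P(w)|$ are both*
$$|d^{1/p}B_p^d|\exp\left(-(2^{4/5}c_p+o(1))d^{1/5}\right).$$
*In particular, the largest fraction of its circumscribed Euclidean ball that a permutohedron can fill is*
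$$\exp\left(-\big(\tau\sqrt5\,(\pi^2/3)^{1/5}+o(1)\big)d^{1/5}\right).$$

## 6 Proofs For Sum

### 6.1 Proofs For Sum Ball Volume and Noise

**Proof of Lemma 3.1.** Translate so that $\sum z_i=0$, and put $\gamma_j=1/a_j$. A decreasing vector $x$ with sum zero and gaps $v_j=x_j-x_{j+1}$ has
$$S_k(x)=(\mathsf Sv)_k,\qquad\mathsf S_{kj}=\min(j,k)-jk/d\ge0.$$
The map $(x_1,\dots,x_{d-1})\mapsto v$ has determinant $\pm d$, and there are $d!$ orderings. Hence
$$|P(z)|=(d-1)!\,e^{\Phi(\mathsf S\gamma)},\qquad\Phi(s)=\log\operatorname{vol}\{v\in\mathbb R_+^{d-1}:\mathsf Sv\le s\}.\tag{1}$$
The function $\Phi$ is nondecreasing, and it is concave by Brunn–Minkowski.

*Blocks.* Let $r_j=\min(j,d-j)$. Concavity gives $a_k\ge a_j\min\{k/j,(d-k)/(d-j)\}$, so
$$\gamma_k\le\gamma_j\,(1+|j-k|/r_k)\qquad(1\le j,k<d).\tag{2}$$
Let $0=k_0<\dots<k_m=d$ list the numbers $i^5$ and $d-i^5$ for $0\le i<\lfloor(d/2)^{1/5}\rfloor$. Then $m\le Cd^{1/5}$. The length $\ell_i$ of the block $[k_{i-1},k_i]$ is within a constant factor of $r_j^{4/5}$ for each index $1\le j<d$ in that block.

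Let $A$ be a constant to be chosen, and put $\theta_j=Ar_j^{-4/5}$ and $\gamma'_j=\gamma_j/(1+\theta_j)$. Until $A$ is chosen, all constants are independent of it. By (2), the quantities $r_j$, $\gamma'_j$, and $\ell_i$ vary by bounded factors over any two adjacent blocks. Define $\sigma_i$ as $\ell_i^{3/2}$ times the largest $\gamma'_j$ in block $i$, and put $\sigma_0=\sigma_1$. For $1\le k<d$ in block $i$,
$$(\mathsf S\gamma-\mathsf S\gamma')_k=\sum_j\mathsf S_{kj}\theta_j\gamma'_j\ge cA\,r_k^{6/5}\gamma'_k\ge cA\sigma_i.\tag{3}$$
To check the first inequality for $k\le d/2$, keep the terms $k/2\le j\le k$. They satisfy $\mathsf S_{kj}\ge k/4$, $\theta_j\ge\theta_k$, and $\gamma'_j\ge c\gamma'_k$. The case $k>d/2$ is symmetric.

*Encoding.* Let $E_j$ be independent exponentials with means $\gamma'_j$. Put $D=\mathsf S(E-\gamma')$, with $D_0=D_d=0$. Then $\mathbb ED=0$ and
$$D_{k+1}-2D_k+D_{k-1}=-(E_k-\gamma'_k).$$
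The slopes of $D$ therefore have independent centered increments. By Doob's maximal inequality, their oscillation over block $i$ and an adjacent block has mean at most $C\sigma_i/\ell_i$. This has two consequences.

- The largest distance $M_i$ between $D$ and its chord on block $i$ has mean at most $C\sigma_i$.
- Extending that chord predicts $D_{k_{i+1}}$ with mean absolute error at most $C\sigma_i$.

Let $Y$ list the integers $Q_i=\lceil D_{k_i}/\sigma_i\rceil$ and $Q'_i=\lceil M_i/\sigma_i\rceil$. An integer variable with mean absolute value $t$ has Shannon entropy $H\le C\log(2+t)$. The two consequences give $H(Q'_i)\le C$ and $H(Q_{i+1}\mid Q_i,Q_{i-1})\le C$. Also $Q_0=0$, and (2) gives $\mathbb E|Q_1|\le d^C$. Thus $H(Y)\le Cd^{1/5}$.

*Averaging.* For $k_{i-1}<k\le k_i$ with $k<d$, define $s(Y)_k$ as $(\mathsf S\gamma')_k+\sigma_iQ'_i$ plus the linear interpolation at $k$ between $\sigma_{i-1}Q_{i-1}$ and $\sigma_iQ_i$. Then
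$$\mathsf SE\le s(Y),\qquad\mathbb Es(Y)_k\le(\mathsf S\gamma')_k+C\sigma_i.$$
By (3), a large absolute $A$ makes $\mathbb Es(Y)\le\mathsf S\gamma$. Given $Y$, the vector $E$ lies in a set of volume $e^{\Phi(s(Y))}$. Jensen's inequality now gives
$$h(E)-H(Y)=h(E\mid Y)\le\mathbb E\,\Phi(s(Y))\le\Phi(\mathsf S\gamma).$$
Finally, $h(E)\ge d-1+\sum\log\gamma_j-\sum\theta_j$ and $\sum\theta_j\le Cd^{1/5}$. Substitute into (1) and apply Stirling's formula. ∎

**Proof of Lemma 3.2.** The function $I=f\circ F^{-1}$ is positive and concave on $(0,1)$, because $I'=(\log f)'\circ F^{-1}$. We have $(F^{-1})'=1/I$ and $h(f)=-\int_0^1\log I$. Put $M=\|f\|_\infty$ and $\phi=\log(M/I)$. Then $\phi$ is convex and
$$0\le\phi(u)\le-\log\min(u,1-u).$$
This gives $Me^{h(f)}\le2e$, which is the first claim for $d=1$.

Let $d\ge2$. For independent uniform $U,U'\in[0,1]$, convexity of $1/I$ gives
$$z_{j+1}-z_j=\frac1d\,\mathbb E\frac1{I((j+U-U')/d)}\ge\frac1{d\,I(j/d)}.$$
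By (1), volume is nondecreasing in the gaps. Lemma 3.1, with the order reversed, therefore gives $|P(z)|\ge e^{-Cd^{1/5}}\prod_{j=1}^{d-1}I(j/d)^{-1}$. The trapezoid rule overestimates integrals of convex functions, so
$$\sum_{j=1}^{d-1}\phi(j/d)\ge d\int_{1/d}^{1-1/d}\phi\ge d(\log M+h(f))-2-2\log d.$$
This proves the first claim. The second is Jensen's inequality for $\log f$ on each quantile interval.

The set in the third claim contains the cone over $P(z)$ with apex $(t,\dots,t)$. That cone has volume $|P(z)|\int(x-t)f$, and $\int(x-t)f\ge1/(2M)$ because $f\le M$. ∎

**Proof of Theorem 3.3.** Write $B=B_{\sf sum}(w)$. The log-concave density $f^{\otimes d}$ equals $\prod f(w_i)$ at every vertex of $B$, so it is at least this large throughout $B$. Integrating proves the upper bound.

Let $g=2f$ on $[0,\infty)$ and $z=z(g,d)$. For $t\ge0$, Jensen's inequality and Lemma 2.2 give
$$N_z(t)\le d\int(|x|-t)_+f(x)\,dx\le N_w(t).$$
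So $B_+(z)\subset B_+(w)$. Lemma 3.2 yields
$$|B|\ge2^de^{dh(g)-Cd^{1/5}}=e^{dh(f)-Cd^{1/5}},$$
and $e^{-dh(f)}=\prod f(w_i)$ by Lemma 2.2. This proves the lower bound.

The uniform density on $B$ is consequently at most $e^{Cd^{1/5}}f^{\otimes d}$, so its KL divergence from $f^{\otimes d}$ is at most $Cd^{1/5}$. Divergence from a product is superadditive over disjoint groups of coordinates. Using $\lfloor d/m\rfloor$ identically distributed groups gives the marginal bound.

Let $f_1$ be the density of one coordinate. It is even and log-concave, and the marginal bound gives $\int(\sqrt{f_1}-\sqrt f)^2\le Cd^{-4/5}$. The fourth moment of an even log-concave density is at most $C$ times its squared variance. By Cauchy–Schwarz,
$$|\operatorname{Var}f_1-\operatorname{Var}f|\le Cd^{-2/5}(\operatorname{Var}f_1+\operatorname{Var}f).$$
Lemma 2.1 completes the proof. ∎

**Proof of Corollary 3.4.** Assume $d\ge2$. Let $K_+=K\cap\mathbb R_+^d$, with largest coordinate sum $\sigma^*$. By symmetry and convexity, $K_+\supset[0,\sigma^*/d]^d$. So at most half its volume has coordinate sum below $\sigma^*/d$. Some slice $K_\sigma=K_+\cap\{\sum x_i=\sigma\}$ therefore has $\sigma|K_\sigma|\ge|K_+|/(2\log d)$.

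The gap vectors $v$ of decreasing points of $K_\sigma$ form a compact convex set. Let $\gamma$ maximize $\prod v_j$ on this set, let $z$ be the corresponding point, and put $a_j=1/\gamma_j$ and $a_0=a_d=0$. Optimality gives $\sum a_jv_j\le d-1$ on the whole set. The volume of this simplex, with the change of variables in (1), gives $|K_\sigma|\le d^d\prod\gamma_j$.

Moving $z_j$ and $z_{j+1}$ slightly toward each other stays in $K_\sigma$, so optimality also gives $a_{j-1}-2a_j+a_{j+1}\le0$. By Lemma 3.1, $|P(z)|\ge e^{-Cd^{1/5}}|K_\sigma|$. Since $|B_+(z)|\ge\sigma|P(z)|/d$, we may take $w=z$. ∎

### 6.2 Proofs For Sum Rejection Sampling

**Proof of Lemma 3.5.** Let $\psi$ be the continuous $1$-periodic function with $\psi(x)=\frac1{24}-\frac12(x-\frac12)^2$ on $[0,1]$. It has mean zero and $|\psi'|\le1/2$. For $u\in[0,1]^n$, put $Y_u(t)=\sum_i\psi(u_i-t)$. Checking the cases $u_i\ge t$ and $u_i<t$ gives
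$$N_u(t)-Y_u(t)=\frac12\sum_i\Big((u_i-t)^2+(u_i-t)+\frac16\Big),\qquad0\le t\le1.\tag{4}$$

The orthogonal projection of $\mathbb Z^n$ onto $\{\sum x_i=0\}$ is a lattice with Voronoi cell $\Pi_n/n$ [7]. The projection of $U$ is uniform modulo this lattice, and its squared distance to the lattice is
$$\min_t\sum_i\operatorname{dist}(U_i-t,\mathbb Z)^2=\frac n{12}-2\max Y_U.$$
Hence $\xi_n$ has the law of $2n^2\max Y_U-n/12$.

Let $\mathbb U_n$ be the empirical process of $U$. Integration by parts gives
$$Y_U(t)=-\sqrt n\int_0^1\psi'(u-t)\,\mathbb U_n(u)\,du,$$
so $\mathbb E\xi_n\le Cn^{5/2}$. For a Brownian bridge $\mathbb B$, put $G(t)=-\int_0^1\psi'(u-t)\mathbb B(u)\,du$. This continuous Gaussian process has covariance $\int_0^1\psi(u-s)\psi(u-t)\,du$, so it is stationary on the circle.

By [17], there is a coupling with $\mathbb P(\sqrt n\|\mathbb U_n-\mathbb B\|_\infty>C\log n+x)\le Ce^{-cx}$ for all $x>0$. Thus
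$$\mathbb P\left(\|Y_U-\sqrt n\,G\|_\infty>n^{1/4}\right)\le\delta_n.\tag{5}$$
This proves convergence, with $\xi=2\max G$. It also proves (a), since $\Lambda(L)=\mathbb Ee^{-\mu\sqrt n\max G}$ and $\mu n^{1/4}\le1$.

For (b), we first claim that every periodic function $\phi$ of bounded variation satisfies
$$\mathbb P(G\le\phi)\le\mathbb P\Big(\max G\le\int_0^1\phi\Big).\tag{6}$$
The left side is invariant under rotations of $\phi$. It is log-concave in $\phi$, because Gaussian measures are log-concave. So it does not decrease when $\phi$ is replaced by the average of $r$ equally spaced rotations. These averages converge uniformly to $\int\phi$ as $r\to\infty$, proving (6).

Partition $[0,1]^n$ into at most $(n+1)^2$ classes by the integer parts of $\sum u_i$ and $\sum u_i^2$. Fix a class with representative $v$, and put $\tilde b=b-N_v+Y_v$ and $D=\int_0^1\tilde b$. By (4), each $u$ in the class has $\|(N_u-Y_u)-(N_v-Y_v)\|_\infty\le1$. Thus $\int(b-N_u)\ge D-1$, and $N_u\le b$ implies $Y_u\le\tilde b+1$.

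The integrand in (b) is at most $1$. By (5), (6), and Markov's inequality, the class contributes at most
$$e^{-\mu(D-1)}\,\mathbb P\left(\sqrt n\max G\le D+2n^{1/4}\right)+\delta_n\le e^3\Lambda(L)+\delta_n.$$
Summing over classes proves (b). ∎

**Proof of Lemma 3.6.** We use these facts from [14, Section 5.1]. The Euclidean volume of $\Pi_n$ is $n^{n-3/2}$. For each $0<k<n$, it has $\binom nk$ facets of the form $\Pi_k\times\Pi_{n-k}$. The vector to the center of such a facet is normal to it and has length $\frac12\sqrt{nk(n-k)}$. By Pythagoras, the deficit on a facet is the sum of the deficits in its two factors.

Put $F_n(\beta)=\mathbb Ee^{-\beta\xi_n}$, $p_n=n^{n-1}e^{-n}/n!$, and $u_n=p_nF_n$. The $p_n$ form the Borel distribution, so $\sum p_n=1$ and $p_n\sim(2\pi n^3)^{-1/2}$. Apply the divergence theorem on $\Pi_n$ to $x\,e^{-\beta(R_n^2-\|x\|_2^2)}$ and multiply by $\sqrt n\,e^{-n}/n!$. The result is
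$$\Big(n-1+\frac{\beta(n^3-n)}6\Big)u_n+2\beta\,\partial_\beta u_n=\frac n2\sum_{k=1}^{n-1}u_ku_{n-k}.\tag{7}$$

Set $\beta=\eta^{5/2}$. For $s>0$, define
$$W_\eta(s)=\eta^{-1/2}\sum_np_n(1-F_ne^{-n\eta s}).$$
Multiplying (7) by $e^{-n\eta s}$ and summing gives
$$W_\eta W_\eta'+\tfrac16W_\eta'''=1-\eta^{1/2}W_\eta+\tfrac16\eta^2W_\eta'-2\sum_np_n\beta F_n'e^{-n\eta s}.\tag{8}$$
Since $xe^{-x}\le1-e^{-x}$, we have $|\beta F_n'|\le1-F_n$. So the last sum has absolute value at most $\eta^{1/2}W_\eta$.

Let $\eta\to0$. By Lemma 3.5, $F_n\to\Lambda(L)$ when $n\eta\to L>0$, and
$$0\le1-F_ne^{-n\eta s}\le\min\{1,\ sn\eta+C(n\eta)^{5/2}\}.$$
By dominated convergence, $W_\eta$ and its first three derivatives converge to those of
$$W(s)=\int_0^\infty\frac{1-\Lambda(L)e^{-sL}}{\sqrt{2\pi L^3}}\,dL.$$
Thus (8) becomes $WW'+W'''/6=1$.

Since $0\le1-\Lambda(L)\le CL^{5/2}$, we have $W(s)=\sqrt{2s}+O(s^{-2})$ as $s\to\infty$. Also $W''(s)\to0$. Integrating once therefore gives $W''+3W^2=6s$. The substitution $W(s)=2\cdot3^{2/5}y(3^{1/5}s)$ yields
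$$y''+6y^2=x,\qquad y=\sqrt{x/6}\,(1+O(x^{-5/2})).$$
So $y$ is the solution in Lemma 2.5.

Put $\kappa=3^{-1/5}\tau$. The function $W'$ is the Laplace transform of $\Lambda(L)/\sqrt{2\pi L}\ge0$. By Landau's theorem, a finite abscissa of convergence of such a transform is a singular point [22, Chapter II]. The transform therefore converges for $s>-\kappa$, and it has a triple pole at $-\kappa$. Karamata's Tauberian theorem [11, Section XIII.5] turns this into
$$\int_0^L\Lambda(t)e^{\kappa t}t^{-1/2}\,dt\sim cL^3.$$
For fixed $0<\theta<1$, the integrals over $[(1-\theta)L,L]$ and $[L,(1+\theta)L]$ are both of order $L^3$. Since $\Lambda$ is nonincreasing, $|\log\Lambda(L)+\kappa L|\le\theta\kappa L+O(\log L)$. Let $\theta\to0$. ∎

**Proof of Lemma 3.7.** Fix $0<t_0<t_1<\infty$. Implied constants may depend on $V,t_0,t_1$. We use Taylor's formula in the form
$$\sum_{i=1}^nV(x_i)=nV(t)+V'(t)N_x(t)+\int_t^\infty V''N_x\qquad(x\in[t,\infty)^n),\tag{9}$$
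with a right derivative if $t=0$. For a density $r$ on $[0,\infty)$, define
$$\mathcal E(r,n)=\sup_{w\in\mathbb R_+^n}\mathbb E_{X\sim r^{\otimes n}}\left[e^{\sum V(X_i)-\sum V(w_i)};\ X\preceq w\right],\qquad\mathcal E(r,0)=1.$$
Then $\alpha(d)=\mathcal E(g,d)$. By (9), the integrand is at most $1$.

Divide $[t_0,t_1]$ into equal intervals $J=[t_J,t_J+\Delta]$ with $\Delta\asymp d^{-1/5}\log^2d$. There are $O(d^{1/5}/\log^2d)$ of them, so a factor $d^{O(1)}$ per interval costs $e^{o(d^{1/5})}$ overall. Write $g$ as a mixture $\sum_i\pi_ir_i$ with three kinds of components:

- two *edge* components, the normalized restrictions to $[0,t_0]$ and $[t_1,\infty)$;
- a *uniform* component on each $J$, of weight $\Delta\min_Jg$;
- a *leftover* component on each $J$, of weight $O(\Delta^2)$.

Label each of the $d$ samples by its component. Call the label counts *typical* if $|n_i-d\pi_i|\le d^{2/3}$ for every $i$. By Hoeffding's inequality, they are atypical with probability at most $e^{-d^{1/3}}$ for large $d$.

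We will apply Lemma 3.5 with $n$ a typical count of the uniform component on $J$, and $\mu$ equal to $\Delta^2\min_JV''$ or $\Delta^2\max_JV''$. In both cases $\mu\le n^{-1/4}$ for large $d$, and uniformly in $J$,
$$L_J=(1+o(1))\,\Delta\left(\frac{d\,g(t_J)V''(t_J)^2}4\right)^{1/5}\asymp\log^2d.$$
By Lemma 3.6, $\delta_n=o(\Lambda(L_J))$ and
$$\prod_Jd^{O(1)}\Lambda(L_J)=\exp\left(-\Big(\frac\tau{12^{1/5}}\int_{t_0}^{t_1}g^{1/5}(V'')^{2/5}+o(1)\Big)d^{1/5}\right).\tag{10}$$

*Upper bound.* Fix $w$. By (9) with $t=0$, the integrand defining $\mathcal E(g,d)$ is at most
$$\prod_J\exp\Big(-(\min_JV'')\int_J(N_w-N_X)\Big)\,\mathbf 1\{N_X\le N_w\text{ on }J\}.$$
Condition on labels with typical counts, and on all samples outside the uniform components. Samples in $J$ do not affect the factors of intervals to the right of $J$. We can therefore integrate the uniform components from left to right.

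At each step, rescale $J$ to $[0,1]$ and absorb $N_w$ and all other samples into $b$. Lemma 3.5(b) bounds that step by $O(d^2)\Lambda(L_J)$, whatever $b$ is. So $\alpha(d)$ is at most (10) plus $e^{-d^{1/3}}$.

*Lower bound.* Some typical count vector has probability at least $d^{-O(1/\Delta)}=e^{-o(d^{1/5})}$. Concatenating vectors preserves $\preceq$, so for these counts
$$\alpha(d)\ge e^{-o(d^{1/5})}\prod_i\mathcal E(r_i,n_i).$$
We bound each kind of factor.

*Case 1: edge components.* Here $r$ is log-concave and proportional to $e^{-V}$ on its support. Take $w=z(r,n)$. The expectation is $\prod r(w_i)$ times the volume of $\{x\preceq w\}$ within the support of $r^{\otimes n}$. Lemma 3.2 gives $\mathcal E(r,n)\ge e^{-Cn^{1/5}}$, with $C$ absolute.

*Case 2: uniform components.* Let $w$ list the midpoints of $n$ equal subintervals of $J$. Consider the points
$$X=(t_J+\Delta/2)\mathbf 1+(\Delta/n)(Z-s\mathbf 1),\qquad Z\in\Pi_n,\quad0\le s\le1/n.$$
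They lie in $J^n$ and satisfy $X\preceq w$. Since $|\Pi_n|=n^{n-2}$, they form an event of probability $n^{-2}$, on which $Z$ is uniform. Using $\int_JN_x=\frac12\sum(x_i-t_J)^2$ and (9),
$$\sum V(w_i)-\sum V(X_i)\le O(1)+\Delta^2(\max_JV'')\,\frac{R_n^2-\|Z\|_2^2}{2n^2}.$$
Lemma 3.5(a) gives $\mathcal E(r,n)\ge d^{-O(1)}\Lambda(L_J)$.

*Case 3: leftover components.* Here $n\le2d^{2/3}$ for large $d$, and we may assume $n\ge1$. Since $N_X(t)=\int_t^\infty\#\{i:X_i>s\}\,ds$,
$$\mathbb E\sup_J|N_X-\mathbb EN_X|\le\Delta\sqrt n/2.$$
Apply Markov's inequality and then fix the most likely integer part of $\sum X_i$. This gives a set $\mathcal A\subset J^n$ of probability at least $c/d$. On it, any two functions $N_x$ differ by at most $2\Delta\sqrt n$ on $J$ and by at most $1$ at $t_J$.

The function $N^*=\sup_{x\in\mathcal A}N_x$ is convex, has slope $-n$ to the left of $J$, and vanishes to the right of $J$. So $N^*(t)=\int_0^n(\chi(s)-t)_+ds$ for a nondecreasing $\chi:(0,n]\to J$. Take $w_i=\chi(i)$. Then $N_w\ge N^*$ and $\sum V(w_i)\le\int_0^nV(\chi)+O(\Delta)$. For $x\in\mathcal A$, (9) gives
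$$\sum V(w_i)-\sum V(x_i)\le O(1+\Delta^2\sqrt n)=O(1).$$
Hence $\mathcal E(r,n)\ge d^{-O(1)}$.

Together, the three cases bound $\alpha(d)$ below by (10) times $\exp(-(C\pi_*^{1/5}+o(1))d^{1/5})$, where $\pi_*$ is the mass of $g$ outside $[t_0,t_1]$. In both bounds, let $d\to\infty$, and then let $t_0\to0$ and $t_1\to\infty$. The limiting integral is finite, because Lemma 3.2 gives $\alpha(d)\ge e^{-Cd^{1/5}}$. ∎

**Proof of Theorem 3.8.** Take $g(x)=e^{-x^p}/\Gamma(1+1/p)$. Along each ray of score vectors, $|B_+(w)|\prod g(w_i)$ is largest when $\|w\|_p^p=d/p$. Therefore
$$\alpha(d)=\rho_p(d)\,\frac{(d/(pe))^{d/p}}{\Gamma(1+d/p)}=\rho_p(d)\,\Theta(d^{-1/2}).$$
Apply Lemma 3.7, using $V''=p(p-1)x^{p-2}$ and $\int_0^\infty x^{2(p-2)/5}e^{-x^p/5}dx=5^q\Gamma(q)/p$. ∎

**Proof of Corollary 3.9.** Let $g\propto e^{-x^2}$ on $[0,\infty)$, and let $\tilde g$ be $g$ conditioned on $[0,\sqrt{\log d}]$. This interval has mass at least $1-1/d$. Let $w$ list the $i/d$ quantiles of $\tilde g$ for $1\le i\le d$. Comparing a monotone Riemann sum with its integral gives $e^{-dh(\tilde g)}\le Cd\prod g(w_i)$.

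Draw one point from each of the $d$ quantile intervals of $\tilde g$, and apply a uniformly random signed permutation. The resulting vector $X$ is absolutely continuous and lies in $B=B_{\sf sum}(w)$. Each coordinate has density $\tilde g(|x|)/2$.

A rejection sampler with proposal density $\nu$ accepts with probability at most $|B|\operatorname{ess\,inf}_B\nu$. If $\nu$ is a product, Gibbs' inequality in each coordinate bounds this by
$$|B|\,e^{\mathbb E\log\nu(X)}\le|B_+(w)|\,e^{-dh(\tilde g)}\le Cd\,\alpha(d).$$
Lemma 3.7 completes the proof. ∎

## 7 Proofs For Count

**Proof of Theorem 4.1.** Let $\|\cdot\|_w$ be the norm with ball $B_{\sf sum}(w)$. Suppose $x=\theta a-(1-\theta)b$ with $a,b\in B_+(w)$ and $\theta\in[0,1]$. Then $x_+\le\theta a$ and $x_-\le(1-\theta)b$, so $\|x_+\|_w+\|x_-\|_w\le1$. Conversely, this inequality and $x=x_+-x_-$ place $x$ in $B_{\sf count}(w)$.

Put $v_j=|B_+(w[j])|$. In an orthant with $j\ge1$ positive coordinates, the ball has volume
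$$v_jv_{d-j}\int_0^1jt^{j-1}(1-t)^{d-j}dt=v_jv_{d-j}\Big/\binom dj.$$
The last expression also holds for $j=0$. Summing over orthants proves the formula.

Now let $\|w\|_p=1$, $b_j=2^{-j}|B_p^j|$, and $\rho_p(0)=1$. Then $v_j\le\rho_p(j)b_j$, so
$$\frac{|B_{\sf count}(w)|}{|B_p^d|}\le2^{-d}\sum_j\rho_p(j)\rho_p(d-j)\frac{b_jb_{d-j}}{b_d}.$$
By Stirling's formula, $b_jb_{d-j}/b_d=d^{O(1)}e^{(d/p)H(j/d)}$, where $H$ is binary entropy. The terms with $|j-d/2|>d^{2/3}$ sum to at most $2^{d/p}e^{-\Omega(d^{1/3})}$. Theorem 3.8 applied to the other terms gives the upper bound.

For the lower bound, let $n=\lfloor d/2\rfloor$, and pad a maximizer for $\rho_p(n)$ with zeros. Then $v_n=\rho_p(n)b_n$. If $d$ is odd, a cone gives $v_{n+1}\ge v_n\|w\|_\infty/(n+1)\ge v_n/d^2$, while $b_{n+1}\le b_n$. In either case, the term $j=n$ matches the upper bound. ∎

## 8 Proofs For Vote

### 8.1 Proofs For Vote Ball Volume

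**Proof of Theorem 5.1.** Write $f=f_w$. By log-concavity, each $x\in P(w)$ satisfies
$$\prod_{i<d}f(x_i)\ge\frac{\prod_{i\le d}f(w_i)}{\|f\|_\infty}.$$
Integrating over the first $d-1$ coordinates proves the upper bound.

By Lemma 2.2 and Jensen's inequality, $z=z(f,d)$ has the same sum as $w$ and satisfies $N_z\le N_w$. So $P(z)\subset P(w)$, and Lemmas 3.2 and 2.2 give the lower bound.

If $\sigma=0$, the last claim is trivial. Otherwise, the central slice of $B_{\sf vote}(w)$ is $\frac12(P(w)-P(w))=P(\bar w)$. By symmetry and Brunn–Minkowski, it is the largest slice, and coordinate sums range over $[-\sigma,\sigma]$. The ball also contains the two cones over $P(\bar w)$ with apexes $\pm w$. These facts give the two remaining bounds. ∎

### 8.2 Proofs For Vote Rejection Sampling

**Proof of Theorem 5.2.** *Upper bound.* Brunn–Minkowski gives $|P(w)|\le|P(\bar w)|$. Since $\|w\|_1\le d$, Theorem 5.1 gives $|B_{\sf vote}(w)|\le2d|P(\bar w)|$. So it suffices to bound $|P(\bar w)|$.

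We have $\|\bar w\|_p^p\le d$, and scaling up lets us assume equality. The positive part $u=\bar w_+$ then has $\|u\|_p^p=d/2$. The convex set
$$D=\{x:N_x\le N_u\text{ and }N_{-x}\le N_u\text{ on }[0,\infty)\}$$
contains $P(\bar w)$ and $u$. Since $\sum u_i\ge1$, a cone gives $|P(\bar w)|\le d|D|$. Splitting into orthants,
$$|D|=\sum_j\binom dj|B_+(u[j])|\,|B_+(u[d-j])|\le|d^{1/p}B_p^d|\sum_j2^{-d}\binom dj\rho_p(j)\rho_p(d-j).$$
The inequality uses $(d/2)^{1/p}(B_p^j\times B_p^{d-j})\subset d^{1/p}B_p^d$. The terms with $|j-d/2|>d^{2/3}$ contribute at most $2e^{-2d^{1/3}}$ to the last sum. Theorem 3.8 bounds the rest as claimed.

*Lower bound.* Let $n=\lfloor(d-1)/2\rfloor$. Take a maximizer $u$ for $\rho_p(n)$, rescaled so that $\|u\|_p^p=n$. Then $\|u\|_1\le n$ and $\|u\|_\infty\ge1$.

If $x,y\in B_+(u)$ have equal sums, then $(x,-y)\in P(u,-u)$. Indeed, $N_{(x,-y)}(t)$ equals $N_x(t)$ for $t\ge0$ and $N_y(-t)-2nt$ for $t<0$, so Lemma 2.4 applies. Let $A(\sigma)$ be the volume of the slice of $B_+(u)$ with sum $\sigma$. Counting sign patterns and applying Cauchy–Schwarz,
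$$|P(u,-u)|\ge\binom{2n}n\int_0^nA(\sigma)^2d\sigma\ge\frac{|B_{\sf sum}(u)|^2}{n(2n+1)}.$$

Append one or two entries equal to $1$ to obtain $w\in\mathbb R^d$. Then $\|w\|_p^p=d$ and $\sum w_i\ge1$. For $v\in\mathbb R^m$, the polytope $P(v,1)$ contains a cone over $P(v)\times\{1\}$ of height $\max_i|v_i-1|$. Each appended entry therefore loses a factor of at most $d$. Also $|B_{\sf vote}(w)|\ge|P(w)|/d$, using the cone with apex $0$.

By Stirling's formula, $|n^{1/p}B_p^n|^2=d^{O(1)}|d^{1/p}B_p^d|$. So both volumes are at least $d^{-O(1)}\rho_p(n)^2|d^{1/p}B_p^d|$, and Theorem 3.8 gives the lower bound.

For the Euclidean statement, centering $w$ preserves $|P(w)|$ and does not increase $\|w\|_2$. The volume of a $(d-1)$-dimensional ball of radius $\sqrt d$ differs from $|\sqrt d\,B_2^d|$ by a factor $d^{O(1)}$. Finally, $2^{4/5}c_2=\tau\sqrt5\,(\pi^2/3)^{1/5}$. ∎
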